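# The Lebesgue Constant of the Kernel Determines How Far an RKHS Discriminator Overestimates Kullback–Leibler Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kullback–Leibler (KL) divergence is often estimated by training a logistic discriminator and averaging its output. Ghimire, Gyawali and Wang placed this discriminator in a Reproducing Kernel Hilbert Space (RKHS) and penalized its complexity, which reduced fluctuations but underestimated large divergences. We ask how far a restricted discriminator can err in the opposite direction. For a universal kernel, the answer is the supremum $\Lambda$ of the Lebesgue constants of kernel interpolation. Among pairs of distributions with divergence at most $D$, the largest infinite-sample estimate lies between $\Lambda D$ and $\Lambda D+O(\log D)$. Some penalty schedule makes the estimator consistent for all pairs if and only if $\Lambda<\infty$. Smooth kernels have $\Lambda=\infty$, and we find the exact order at which their worst-case bias grows as the penalty vanishes. Unbounded overestimation persists when the kernel is learned by a leaky ReLU network of any fixed size.

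## 1 Introduction

Variational inference and mutual information estimation both need the KL divergence between distributions known only through samples. The GAN-based estimator [10, 13] trains a discriminator to separate the two samples and averages its logit over the first. Ghimire, Gyawali and Wang [5] split its error into three terms, bounded the first by the complexity of an RKHS, and penalized that complexity. They left the bias unquantified and named it as a possible cause of the underestimates in their experiments.

The bias can also be large and positive. On the points $(-10^{-4},10^{-4},1)$, let $p=(0.45,\,0.54,\,0.01)$ and $q=(0.55-10^{-6},\,0.45,\,10^{-6})$. The divergence is about $0.10$. The best discriminator $f(x)=wx$ has $w\approx1713$ and reports about $17.1$, with no sampling error involved. The two close points demand a steep slope, which is then extrapolated to a point that $q$ hardly visits.

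A universal kernel can approximate any continuous function, so one might expect it to be free of this effect. We ask *which kernels prevent overestimation, and by what factor the others can inflate the divergence.*

First, we show that the factor is the worst-case Lebesgue constant of the kernel. We then prove that finiteness of this constant is equivalent to consistency for all pairs of distributions. Next, we show that overestimation is unbounded for smooth kernels and for the learned kernels of [5]. Finally, we give two kernels with almost identical RKHS norms, only one of which is consistent.

## 2 Related Works

Nguyen et al. [11], Belghazi et al. [2] and Ahuja [1] maximize variational lower bounds on KL divergence, so restricting their function spaces can only lower the infinite-sample value. It is known that the GAN-based estimate is not such a bound [12]. McAllester and Stratos [9] used events that are rare under $q$ to show that samples cannot certify a large divergence. Our examples also use a rare event, but the error has the opposite sign and survives infinite data.

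Ghimire, Masoomi and Dy [6] proved consistency of an RKHS discriminator, assuming that the function space contains the true log density ratio. Wang, Kaji and Ročková [17] obtained rates under moment conditions on the density ratio and tail conditions on the discriminator class. With any universal kernel, kernel logistic regression is consistent *in logistic risk* for all distributions [16]. We determine when this carries over to the KL estimate, with no assumption on the density ratio.

Lebesgue constants of kernel interpolation have been bounded for well-spread nodes [8]. Their supremum over all node sets appears in the work of Song, Zhang and Hickernell [14] on $\ell^1$ representer theorems. They showed that it is at most one for the Brownian bridge and exponential kernels. We know of no earlier link between this constant and divergence estimation.

## 3 Preliminaries

**Reproducing Kernel Hilbert Space:** Throughout, $\mathcal X\subset\mathbb R^n$ is compact, connected and not a single point. Let $K$ be a continuous kernel with RKHS $\mathcal H$ and norm $\|\cdot\|$, and write $K_x=K(\cdot,x)$. The kernel complexity of [5] is $S_K=\sup_{x,t}K(x,t)$, and $\|f\|_\infty\le\sqrt{S_K}\|f\|$. The kernel is *universal* if $\mathcal H$ is dense in $C(\mathcal X)$. Its Gram matrices are then invertible.

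**Lebesgue Constant:** Let $K$ be universal and $A\subset\mathcal X$ finite. Let $P_A$ be the orthogonal projection onto the span of $\{K_a:a\in A\}$. Then $P_Af=\sum_{a\in A}f(a)\ell^A_a$ is the interpolant of least norm, with weights determined by
$$\sum_{a\in A}\ell_a^A(x)K(a,a')=K(x,a'),\qquad a'\in A.\tag{1}$$
We define
$$\Lambda(A)=\max_{x\in\mathcal X}\sum_{a\in A}|\ell_a^A(x)|,\qquad \Lambda=\sup_A\Lambda(A)\in[1,\infty].\tag{2}$$
Thus $\Lambda$ is the largest factor by which an interpolant can exceed its data.

**Donsker–Varadhan Inequality:** For Borel probability measures $p,q$ and bounded measurable $g$,
$$E_pg\le KL(p\|q)+\log E_qe^g.\tag{3}$$

## 4 Problem Formulation and Contribution

**GAN-based Estimator:** With $\sigma$ the sigmoid function and $\lambda>0$, let
$$J(f)=E_p\log\sigma(f)+E_q\log\sigma(-f),\qquad f_\lambda=\operatorname*{argmax}_{f\in\mathcal H}\Big[J(f)-\frac\lambda2\|f\|^2\Big].\tag{4}$$
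Then $f_\lambda$ also maximizes $J$ over a ball of $\mathcal H$, the hypothesis space in the bounds of [5]. Let $\hat p,\hat q$ be the empirical measures of $m$ independent samples from each distribution. They define $J_m$ and $f^m_\lambda$ in the same way. As in [5], $KL(f)=E_pf$ and $KL_m(f)=E_{\hat p}f$.

Stationarity and comparison with $f=0$ give
$$\lambda f_\lambda=\nabla J(f_\lambda)=E_p[\sigma(-f_\lambda(x))K_x]-E_q[\sigma(f_\lambda(x))K_x],\tag{5}$$
$$\tfrac\lambda2\|f_\lambda\|^2+E_p(f_\lambda)_-+E_q(f_\lambda)_+\le2\log2.\tag{6}$$
Both also hold for measures of mass less than one. If $\tilde J$ and $\tilde f_\lambda$ come from another pair of measures, strong concavity gives
$$\|\tilde f_\lambda-f_\lambda\|\le\lambda^{-1}\|\nabla\tilde J(f_\lambda)-\nabla J(f_\lambda)\|.\tag{7}$$
The square of the right side is a sum of double integrals of continuous functions. Hence $f_\lambda$ depends continuously on $(p,q)$ under weak convergence.

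**Sources of Error:** The decomposition of [5] is
$$KL_m(f^m_\lambda)-KL(p\|q)=\underbrace{KL_m(f^m_\lambda)-KL(f^m_\lambda)}_{\text{deviation from mean}}+\underbrace{KL(f^m_\lambda)-KL(f_\lambda)}_{\text{discriminator induced}}+\underbrace{KL(f_\lambda)-KL(p\|q)}_{\text{bias}}.\tag{8}$$
To measure the last term, let $\mathcal C_D=\{(p,q):KL(p\|q)\le D\}$ and
$$W_\lambda(D)=\sup_{(p,q)\in\mathcal C_D}KL(f_\lambda),\qquad W(D)=\sup_{\lambda>0}W_\lambda(D).\tag{9}$$

**Overview of Contributions:** Theorem 1 determines $W(D)$ to leading order (Section 5). Theorem 2 characterizes consistency (Section 6). The kernel is universal in these two sections. Theorems 3 and 4 treat smooth and learned kernels (Section 7). Section 8 compares $\Lambda$ with the complexity measures of [5]. Every lemma is proved in full in the appendix.

## 5 Bounding the Overestimation of KL Divergence

Eq. (6) controls only the first moment of $(f_\lambda)_+$ under $q$, while eq. (3) needs an exponential moment. We obtain one in two steps. The first is a form of the classical fact that weighted least squares solutions are averages of interpolants [3].

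**Lemma 1.** *Let $Z\subset\mathcal X$ be finite with Gram matrix $G$, and partition it into $A$ and $B$. Let $y\in\mathbb R^Z$ and $\Delta_z\ge0$ for $z\in B$. The minimizer of*
$$\lambda u^TG^{-1}u+\sum_{z\in B}\Delta_z(u_z-y_z)^2\quad\text{subject to }u_A=y_A$$
*satisfies $\|u\|_\infty\le\Lambda\|y\|_\infty$.*

**Lemma 2.** *Let $\Lambda<\infty$. For all $p,q$, all $\lambda>0$ and all $\beta\in(0,1)$,*
$$E_q\exp(\beta f_\lambda/\Lambda)\le\frac{9\Lambda}{(1-\beta)^2}.\tag{10}$$

*Proof Sketch.* On $\{|f_\lambda|>t\}$, eq. (5) is the linear system of Lemma 1 with an extra source of total mass at most $2e^{-t}$. Lemma 1 bounds the solution without the source by $\Lambda t$, and its transpose bounds the effect of the source. See Appendix A.

For the lower bound, we pin the discriminator to large values at the nodes using very small masses. We then put mass of $p$ where the interpolant peaks.

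**Lemma 3.** *Let $B\subset A$ be finite, let $x\notin A$, and put $s=\sum_{a\in A\setminus B}|\ell_a^A(x)|$. Let $p_0$ and $q_0$ both have support $B$. Fix $d>0$, $\eta\in(0,\frac12)$ and a sequence $\lambda_m\to0$. There are pairs $(p_m,q_m)\to(p_0,q_0)$ with $KL(p_m\|q_m)\to KL(p_0\|q_0)+d$ such that, sampling from $(p_m,q_m)$,*
$$KL_m(f^m_{\lambda_m})\ge(1-2\eta)sd-o_P(1).$$
*If $\lambda_m=1/m$, the same bound holds for $KL(f_{\lambda_m})$.*

**Lemma 4.** *The supremum of $\sum_{a\in A\setminus\{b\}}|\ell_a^A(x)|$ over finite $A$, $b\in A$ and $x\notin A$ equals $\Lambda$.*

**Theorem 1.** *For every universal kernel and every $D>0$,*
$$\Lambda D\le W(D)\le\Lambda\big(D+4\log(D+2)+2\log\Lambda+6\big).$$
*In particular $W(D)/D\to\Lambda$ as $D\to\infty$. If $\Lambda=\infty$, then $W(D)=\infty$ for every $D>0$.*

*Proof.* For the lower bound, apply Lemma 3 with $p_0=q_0=\delta_b$, $d<D$ and $\lambda_m=1/m$. Let $\eta\to0$ and $d\to D$, and use Lemma 4.

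For the upper bound, eqs. (3) and (10) give
$$KL(f_\lambda)\le\frac\Lambda\beta\Big(D+\log\frac{9\Lambda}{(1-\beta)^2}\Big).$$
Take $\beta=(D+1)/(D+2)$, so that $D/\beta\le D+1$ and $1/\beta\le2$. ∎

**Remark 1.** On a cube, restricting eq. (9) to smooth positive densities does not change the suprema. Smoothing $p$ and $q$ by a common Markov kernel does not increase their divergence, and $KL(f_\lambda)$ is weakly continuous.

## 6 Consistency of KL Estimates

In Theorem 1 the pair may change with $\lambda$. To treat a fixed pair, we need one lemma for each direction.

**Lemma 5.** *If $\Lambda<\infty$, then $KL(f_\lambda)\to KL(p\|q)\in[0,\infty]$ as $\lambda\to0$, for all $p,q$.*

*Proof Sketch.* Universality gives convergence in measure to the log density ratio, and Lemma 2 gives uniform integrability. See Appendix B.

Call a set *$r$-dense* if every point of $\mathcal X$ is within distance $r$ of it.

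**Lemma 6.** *If $\Lambda=\infty$, then for every $r>0$ the constants $\Lambda(A)$ are unbounded over finite $r$-dense sets $A$.*

*Proof Sketch.* Any set becomes $r$-dense after adding boundedly many well-separated nodes. A bound for dense sets would control the interpolant at those nodes, by orthogonality. See Appendix B.

**Theorem 2.** *Let $K$ be universal.*

*(a) If $\Lambda<\infty$, $\lambda_m\to0$ and $m\lambda_m^2\to\infty$, then $KL_m(f^m_{\lambda_m})\to KL(p\|q)$ in probability for all $p,q$.*

*(b) Let $\Lambda=\infty$, $D>0$ and $\lambda_m\to0$. For all pairs in a dense $G_\delta$ subset of $\mathcal C_D$, in the weak topology,*
$$\limsup_{\lambda\to0}KL(f_\lambda)=\infty,\qquad\limsup_{m\to\infty}\mathrm{Prob}\big(KL_m(f^m_{\lambda_m})>M\big)=1\ \text{ for every }M.$$

*Hence some deterministic schedule is consistent for all pairs of finite divergence if and only if $\Lambda<\infty$.*

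*Proof.* (a) We have $E\|\nabla J_m(f_\lambda)-\nabla J(f_\lambda)\|^2\le2S_K/m$, and eq. (5) gives $\|f_\lambda\|_\infty\le2S_K/\lambda$. Inserting $KL_m(f_\lambda)$ and using eq. (7),
$$E\,|KL_m(f^m_\lambda)-KL(f_\lambda)|\le\frac{4S_K}{\lambda\sqrt m}.\tag{11}$$
Lemma 5 completes the proof.

(b) We use a category argument of Banach–Steinhaus type. The set $\mathcal C_D$ is compact and metrizable, since KL divergence is weakly lower semicontinuous. Define two families of subsets:

- $U_j$ contains the pairs with $\mathrm{Prob}(KL_m(f^m_{\lambda_m})>j)>1-1/j$ for some $m\ge j$.
- $U_j'$ contains the pairs with $KL(f_\lambda)>j$ for some $\lambda\le1/j$.

By eq. (7), $U_j'$ is open and the estimate is a continuous function of the sample points. The portmanteau theorem then shows that $U_j$ is open. By Baire's theorem it suffices to show that both sets are dense.

Pairs $(p_0,q_0)$ with a common finite support and divergence below $D$ are dense in $\mathcal C_D$. To see this, discretize both measures on a fine partition and mix in a little of the uniform distribution on the resulting points. Fix such a pair and put $d=(D-KL(p_0\|q_0))/2$.

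By Lemma 6, choose an $r$-dense set $A$ with $\Lambda(A)>\max(1,4j/d)$, attained at a point $x\notin A$. The space $\mathcal X$ has no isolated points. So for small $r$, the set $A$ contains two disjoint copies of the support, each as close to it as we wish. One copy, $B$, carries at most half of $\sum_a|\ell_a^A(x)|$. Move $p_0,q_0$ onto $B$, which preserves their divergence. Lemma 3 with $\eta=1/4$ now gives nearby pairs in $U_j$. With the schedule $1/m$, it gives nearby pairs in $U_j'$.

Finally, if $\lambda_m\not\to0$, eq. (6) bounds the estimates along a subsequence, uniformly in $(p,q)$. Such a schedule fails for pairs of large divergence. ∎

## 7 Smooth and Learned Kernels

The error bound of [5] assumes a $C^\infty$ kernel. We show that one derivative already produces the largest possible order of bias. Universality is not needed in this section.

**Theorem 3.** *Fix $D>0$. Every continuous kernel satisfies $W_\lambda(D)=O\big(\lambda^{-1/2}/\log(1/\lambda)\big)$ as $\lambda\to0$. Suppose that $a+sv\in\mathcal X$ for small $|s|$, and that $K'=\lim_{s\to0}(K_{a+sv}-K_a)/s$ exists in $\mathcal H$ and is not a multiple of $K_a$. Then*
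$$W_\lambda(D)\asymp\frac1{\sqrt\lambda\,\log(1/\lambda)}.$$

Every universal $C^2$ kernel on a cube, including the Gaussian, meets the hypothesis somewhere. Otherwise $K_x/\|K_x\|$ would be constant along a segment. By Theorem 1, all these kernels have $\Lambda=\infty$.

*Proof.* By eq. (6), $\|f_\lambda\|_\infty\le M:=\sqrt{4S_K\log2/\lambda}$. For $M>1$, convexity gives $\exp(\frac{\log M}M(f_\lambda)_+)\le1+(f_\lambda)_+$. Eqs. (3) and (6) then give $KL(f_\lambda)\le(D+1)M/\log M$, which is the upper bound.

For the lower bound, let $h\ne0$ be the component of $K'$ orthogonal to $K_a$. Then $h(a)=0$ and $\partial_vh(a)=\|h\|^2$, so $h(x)>0$ for some $x$. Put $\delta=\sqrt\lambda$, $a_\pm=a\pm\delta v$ and $\pi=D/(2\log(1/\lambda))$. Define
$$p(a_\pm)=(1-\pi)\tfrac{1\pm\epsilon}2,\quad p(x)=\pi,\qquad q(a_\pm)=(1-\lambda)\tfrac{1\mp\epsilon}2,\quad q(x)=\lambda.$$
The divergence tends to $D/2+\epsilon\log\frac{1+\epsilon}{1-\epsilon}$, which is below $D$ for a small fixed $\epsilon>0$.

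Let $f$ be the maximizer in eq. (4) after both atoms at $x$ are deleted. By eq. (5),
$$\delta f=\delta^{-1}(\nu_+K_{a_+}+\nu_-K_{a_-}),\qquad\nu_\pm=\tfrac{1\pm\epsilon}2-\sigma(f(a_\pm))+o(1).$$
With $\beta=\nu_+-\nu_-$, the component of $\delta f$ orthogonal to $K_a$ is $\beta h+o(1)$. By eq. (6), $\|\delta f\|$ and $f(a_\pm)$ are bounded, so $\delta f(a)\to0$. Therefore $\delta f=\beta h+o(1)$, and $f(a_+)-f(a_-)=2\beta\|h\|^2+o(1)$. Since $0\le\sigma'\le1/4$,
$$\beta\ge\epsilon-\tfrac12\max(\beta,0)\|h\|^2-o(1).$$
Thus $\liminf\beta>0$, and $f(x)\ge c/\sqrt\lambda$ for some $c>0$.

Restoring the atoms at $x$ changes the gradient at $f$ by $(\pi\sigma(-f(x))-\lambda\sigma(f(x)))K_x=O(\lambda)$. So $\|f_\lambda-f\|=O(1)$ by eq. (7). Eq. (6) now gives $KL(f_\lambda)\ge\pi c/\sqrt\lambda-O(1)$. ∎

**Learned Kernels:** In [5] the kernel is trained along with the discriminator. Let $\phi_\theta:\mathbb R^n\to\mathbb R^N$, with $N\ge2$, be a network of fixed depth and widths. Each layer is an affine map followed by a leaky ReLU with slope in $(0,1)$. The discriminators and kernels are
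$$\mathcal F=\{\phi_\theta^Tw\},\qquad K_\theta(x,t)=\phi_\theta(x)^T(ww^T+\Sigma)\phi_\theta(t),\quad\Sigma\succeq0.$$
The objective, maximized over $(\theta,w,\Sigma)$, is
$$J_m(\phi_\theta^Tw)-\lambda\Omega,\qquad0\le\Omega\le S_{K_\theta}^{\gamma}.\tag{12}$$
We let $\Omega$ depend on the sample, so this covers both the kernel complexity and its minibatch version.

A network might avoid extrapolating by spending spare units to flatten its output. The next lemma finds a function that leaves it no such freedom. It is a stable, piecewise linear relative of Sontag's distinguishing sets for analytic families [15]. The rank in its proof is the functional dimension of [7].

**Lemma 7.** *There are $g\in\mathcal F$ and a finite $Z\subset\mathbb Q^n$ such that $g$ is unbounded on $\mathbb R^n$ and takes both signs on $Z$. Moreover, every sequence in $\mathcal F$ that converges to $g$ on $Z$ converges to $g$ at every point of $\mathbb Q^n$.*

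*Proof Sketch.* Choose nodes on which the values of the network fill a set of maximal dimension. Generic values then leave only finitely many functions. See Appendix C.

**Theorem 4.** *Let $\mathcal X$ have nonempty interior. Fix the architecture and $\gamma,D,M>0$. There are $(p,q)\in\mathcal C_D$ and $\epsilon>0$ such that the following holds with probability tending to one as $m\to\infty$. For every $\lambda\in[0,\epsilon]$, every discriminator $f$ within $\epsilon$ of the supremum of eq. (12) has $KL(f)\ge M$ and $KL_m(f)\ge M$.*

*Proof.* Put $d=D/2$ and fix $s\ge1$ with $ds/4-3\ge M$. Take $g,Z$ from Lemma 7 and a rational $x$ with $|g(x)|\ge4s\max_Z|g|$. The class $\mathcal F$ is invariant under scalar multiplication and invertible affine changes of input. We may therefore assume that $Z\cup\{x\}$ lies in a ball inside $\mathcal X$, that $|g|\le1/4$ on $Z$, and that $g(x)=s$.

For large $\tau$, put $f_0=\tau g$ and
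$$q(z)=e^{-\tau/2},\quad p(z)=q(z)e^{f_0(z)}\quad(z\in Z),\qquad p(x)=d/\tau,\quad q(x)=e^{-\tau}.$$
The remaining masses of $p$ and $q$ have a log ratio that is negative and tends to zero. Since $g$ changes sign in the ball, $f_0$ takes this value at some point $b$, and $b\notin Z\cup\{x\}$ for large $\tau$. Put the remaining masses at $b$. Then $KL(p\|q)\to d$, and $f_0=\log(p/q)$ on $Z\cup\{b\}$.

Write $|J(f)|=\sum_zL_z(f(z))$, where $L_z(y)=p(z)\log(1+e^{-y})+q(z)\log(1+e^y)$. Suppose $f\in\mathcal F$ satisfies
$$|J(f)|\le|J(f_0)|+e^{-\tau}.\tag{13}$$
The value $f_0(z)$ minimizes $L_z$ for $z\ne x$, and $L_x(f_0(x))=O(\tau e^{-\tau})$. Hence $L_z(f(z))-\min L_z=O(\tau e^{-\tau})$ for $z\neq x$. Within distance one of the minimizer,
$$L_z''\ge\min(p(z),q(z))/(2e)\ge e^{-3\tau/4}/(2e).$$
By convexity, $|f-f_0|\le1$ on $Z\cup\{b\}$ for large $\tau$. Applying Lemma 7 to $f/\tau$, we can fix $\tau$ so large that $(p,q)\in\mathcal C_D$ and eq. (13) implies
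$$f(x)\ge\tau s/2,\qquad\sum_{z\ne x}p(z)|f(z)|\le2.\tag{14}$$

With probability tending to one, all empirical masses are within a factor $1\pm\epsilon$ of the true ones. On this event, comparing a near-maximizer $f$ with $f_0$ and $\Sigma=0$ gives
$$(1-\epsilon)|J(f)|\le(1+\epsilon)|J(f_0)|+\epsilon\|f_0\|_\infty^{2\gamma}+\epsilon.$$
For sufficiently small $\epsilon\le1/2$, this implies eq. (13). By eq. (14), both estimates are at least $ds/4-3$. ∎

## 8 Fitting Pieces and Complexity Control

By eq. (11), the kernel complexity $S_K$ controls the sum of the first two terms in eq. (8). We now show that neither $S_K$ nor the growth of covering numbers decides whether the third term vanishes.

**Corollary 1.** *On $[0,1]$, every value of $\Lambda$ in $[1,\infty]$ occurs. There are two universal kernels with the same RKHS, and with norms whose ratio is arbitrarily close to one, such that one has $\Lambda=1$ and the other has $\Lambda=\infty$.*

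*Proof.* Let $K^0(x,t)=1+\min(x,t)$, whose squared norm is $f(0)^2+\int_0^1f'^2$. Its interpolants are linear between nodes, constant after the last node, and proportional to $1+x$ before the first. Hence $\Lambda=1$. Below, $\ell^A$, $P_A$ and the Gram matrix $G$ refer to $K^0$.

For $h(x)=1+cx$ with $c\ge0$, the kernel $h(x)h(t)K^0(x,t)$ has weights $h(x)\ell^A_a(x)/h(a)$. So $\Lambda=1+c$, attained at $A=\{0\}$ and $x=1$.

Now let $K(x,t)=K^0(x,t)+g(x)g(t)$, where $g(x)=\epsilon x^2\sin(1/x)$. Since $g(0)=0$ and $|g'|\le3\epsilon$, we have $K^0\preceq K\preceq(1+9\epsilon^2)K^0$. The two spaces coincide, and their norms differ by a factor of at most $\sqrt{1+9\epsilon^2}$. Substitution in eq. (1) shows that the weight vector of $K$ is
$$\ell^A(x)+\frac{g(x)-P_Ag(x)}{1+g_A^TG^{-1}g_A}\,G^{-1}g_A .$$
Take $x=1$ and $\frac12\in A\subset[0,\frac12]$. The numerator is $g(1)-g(\frac12)\ne0$, and the denominator is at most $1+9\epsilon^2$. The $\ell^1$ norm of $G^{-1}g_A$ is at least the total variation of the slope of $P_Ag$. This is unbounded over $A$, because $g'$ has infinite variation near zero. ∎

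## 9 Conclusions & Discussion

The worst-case Lebesgue constant is the factor by which an RKHS discriminator can inflate a large KL divergence, and its finiteness decides consistency for all pairs. Smoothness improves the covering number bounds of [5], but it makes this factor infinite. On an interval, the kernel $1+\min(x,t)$ is consistent for every pair. The Gaussian kernel is not, however slowly its penalty is relaxed.

These are worst-case results. The pairs in Theorem 2(b) have unbounded density ratios (Remark 2) and need not have Lebesgue densities. We have not analyzed data-dependent penalty schedules for fixed kernels. Theorem 4 concerns near-maximizers of the objective, and does not say whether gradient descent finds them.

## References

[1] K. Ahuja. Estimating Kullback-Leibler divergence using kernel machines. arXiv:1905.00586, 2019.

[2] M. I. Belghazi et al. Mutual information neural estimation. *ICML*, 2018.

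[3] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139, 1990.

[4] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] S. Ghimire, P. K. Gyawali and L. Wang. Analysis of discriminator in RKHS function space for Kullback-Leibler divergence estimation. arXiv:2002.11187, 2020.

[6] S. Ghimire, A. Masoomi and J. Dy. Reliable estimation of KL divergence using a discriminator in reproducing kernel Hilbert space. *NeurIPS*, 2021.

[7] J. E. Grigsby, K. Lindsey, R. Meyerhoff and C. Wu. Functional dimension of feedforward ReLU neural networks. arXiv:2209.04036, 2022.

[8] T. Hangelbroek, F. J. Narcowich and J. D. Ward. Kernel approximation on manifolds I: Bounding the Lebesgue constant. arXiv:0909.0033, 2009.

[9] D. McAllester and K. Stratos. Formal limitations on the measurement of mutual information. *AISTATS*, 2020.

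[10] L. Mescheder, S. Nowozin and A. Geiger. Adversarial variational Bayes. *ICML*, 2017.

[11] X. Nguyen, M. J. Wainwright and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory* 56, 2010.

[12] B. Poole et al. On variational bounds of mutual information. *ICML*, 2019.

[13] C. K. Sønderby et al. Amortised MAP inference for image super-resolution. *ICLR*, 2017.

[14] G. Song, H. Zhang and F. J. Hickernell. Reproducing kernel Banach spaces with the $\ell^1$ norm. *Appl. Comput. Harmon. Anal.* 34, 2013.

[15] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.

[16] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

[17] Y. Wang, T. Kaji and V. Ročková. Approximate Bayesian computation via classification. *JMLR* 23, 2022.

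## A Bounding the Overestimation of KL Divergence

**Proof of Lemma 1.** We induct on the number of nonzero $\Delta_z$. If there are none, $u$ is the restriction to $Z$ of the interpolant of $y_A$, or zero if $A$ is empty. The claim then follows from eq. (2).

Otherwise fix $z$ with $\Delta_z>0$. Under the extra constraint $u_z=s$, the minimizer is affine in $s$ and does not depend on $\Delta_z$. The optimal $s$ lies between $y_z$ and the value that is optimal when $\Delta_z=0$. So $u$ is a convex combination of the minimizer with $z$ moved into $A$ and the minimizer with $\Delta_z=0$. The induction hypothesis applies to both. ∎

**Proof of Lemma 2.** First let $p,q$ be supported on a finite set $Z$, and put $f=f_\lambda|_Z$ and $Q=\lambda G^{-1}$. Eq. (5) reads $Qf=p\sigma(-f)-q\sigma(f)$, entrywise.

Fix $t>0$, and let $A=\{z:|f_z|\le t\}$ and $B=Z\setminus A$. For $z\in B$ define
$$(\Delta_z,\omega_z)=\begin{cases}\big(q_z/f_z,\ (p_z+q_z)\sigma(-f_z)\big),&f_z>t,\\ \big(p_z/|f_z|,\ -(p_z+q_z)\sigma(f_z)\big),&f_z<-t.\end{cases}$$
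Then $(Qf)_z=\omega_z-\Delta_zf_z$ on $B$, and $\|\omega\|_1\le2e^{-t}$. Let $\Delta$ be the diagonal matrix with entries $\Delta_z$, and put $R=(Q_{BB}+\Delta)^{-1}$. We obtain
$$f_B=-RQ_{BA}f_A+R\omega.$$

The minimizer in Lemma 1 is $u_B=-RQ_{BA}y_A+R\Delta y_B$. Hence $RQ_{BA}$ and $R\Delta$ have $\ell^\infty$ operator norm at most $\Lambda$. Since $R$ is symmetric, $\Delta R$ has $\ell^1$ operator norm at most $\Lambda$. It follows that $|f_z|\le\Lambda t+|(R\omega)_z|$ on $B$, and
$$\sum_{z\in B}\Delta_z(|f_z|-\Lambda t)_+\le\|\Delta R\omega\|_1\le2\Lambda e^{-t}.$$
Put $s=t+1$. A point with $f_z>\Lambda s$ contributes $q_z(1-\Lambda t/f_z)\ge q_z/s$ to the sum. Therefore
$$q(f_\lambda>\Lambda s)\le2e\Lambda\,se^{-s},\qquad s>1.$$

For general $p,q$, approximate weakly by finitely supported pairs. The discriminators converge uniformly by eq. (7), so the portmanteau theorem preserves this bound. Finally,
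$$E_qe^{\beta f_\lambda/\Lambda}\le e+\int_1^\infty e^{\beta s}\,q(f_\lambda>\Lambda s)\,ds\le e+\frac{2e\Lambda}{(1-\beta)^2}\le\frac{9\Lambda}{(1-\beta)^2}.\qquad∎$$

**Proof of Lemma 3.** Write $\lambda=\lambda_m$, $T=\log(1/\lambda)$ and $\tau=\min(T,\log m)$, so $\tau\to\infty$. Assign the masses of $(p_m,q_m)$ as follows:

- At $a\in A\setminus B$, use $(e^{-\eta\tau},e^{-(1-\eta)\tau})$ if $\ell_a^A(x)\ge0$, and the reverse otherwise.
- At $x$, use $(d/\tau,\ e^{-\tau}/\tau)$.
- On $B$, distribute the rest in proportion to $p_0$ and $q_0$.

The pairs converge to $(p_0,q_0)$. In the divergence, the contribution of $x$ tends to $d$ and that of $A\setminus B$ tends to zero.

Every mass except $q_m(x)$ is of larger order than $1/m$, so its empirical version has relative error $o_P(1)$. Also $\mathrm{Prob}(\hat q(x)>\lambda)\le1/\tau$. This follows from a union bound if $\tau=\log m$, and from Markov's inequality if $\tau=T$. We work on events of probability tending to one on which the relative errors are $o(1)$ and $\hat q(x)\le\lambda$. When $\lambda_m=1/m$, the true masses have these properties too, so the argument also proves the last claim.

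By eq. (5), $f=f^m_\lambda=\sum_{z\in A\cup\{x\}}\alpha_zK_z$, where
$$\lambda\alpha_z=\hat p(z)\sigma(-f(z))-\hat q(z)\sigma(f(z)).\tag{15}$$
If $|f(z)|\ge T$, this gives $\alpha_zf(z)\le|f(z)|$. Otherwise $\alpha_zf(z)\le T|\alpha_z|$. Thus
$$\|f\|^2=\sum_z\alpha_zf(z)\le\sum_z|f(z)|+T\sum_z|\alpha_z|.$$
All norms on this fixed finite-dimensional span are equivalent, so $\alpha_z=O(T)$.

Hence $\lambda\alpha_z=O(\tau e^{-\tau})$, which is negligible compared with every mass on $A$. Solving eq. (15) for $a\in A$,
$$f(a)=\log\frac{\hat p(a)-\lambda\alpha_a}{\hat q(a)+\lambda\alpha_a}=\log\frac{p_m(a)}{q_m(a)}+o(1).$$
Eq. (15) also gives $\alpha_x\ge-1$. Since $f-P_Af=\alpha_x(K_x-P_AK_x)$,
$$f(x)=\sum_{a\in A}\ell_a^A(x)f(a)+\alpha_x\|K_x-P_AK_x\|^2\ge(1-2\eta)s\tau-O(1).$$
In $KL_m(f)$, the set $A$ contributes $KL(p_0\|q_0)+o(1)$, and $x$ contributes at least $(1-2\eta)sd-o(1)$. ∎

**Proof of Lemma 4.** As $\mathcal X$ has no isolated points, points $x\notin A$ approach the maximum in eq. (2). Suppose $\Lambda=\infty$. Singletons satisfy $\Lambda(\{a\})\le S_K/\min_xK(x,x)$, so the constants are unbounded over sets with at least two nodes. Deleting the smallest weight then keeps at least half of the sum.

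Now let $\Lambda<\infty$, and fix $A$ and $x\notin A$. Add $k$ new nodes and let them converge to a node of $A$. The weights at $x$ stay bounded, so they converge along a subsequence. After we sum the weights of the merging nodes, the limit solves eq. (1) for $A$. The limiting sum of absolute weights is therefore at least $\sum_a|\ell_a^A(x)|$. Deleting the smallest weight costs at most $\Lambda/k$, and $k$ is arbitrary. ∎

## B Consistency of KL Estimates

**Proof of Lemma 5.** Let $\mu=p+q$, $\eta=dp/d\mu$ and $f^*=\log\frac\eta{1-\eta}\in[-\infty,\infty]$. Then $E_pf^*=KL(p\|q)$. Pinsker's inequality for Bernoulli distributions gives
$$J(f^*)-J(g)\ge2\int(\eta-\sigma(g))^2\,d\mu.$$
Truncating $f^*$ and approximating in $L^1(\mu)$ shows that $\sup_{\mathcal H}J=J(f^*)$. Hence $J(f_\lambda)\to J(f^*)$. Every sequence $\lambda\to0$ therefore has a subsequence on which $f_\lambda\to f^*$ almost everywhere, and it suffices to argue along it.

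Fatou's lemma applies to both nonnegative terms of $-J(f_\lambda)$. Their sum converges, so each converges to its finite value at $f^*$. Since $f=\log(1+e^f)-\log(1+e^{-f})$, it remains to treat $E_p\log(1+e^{f_\lambda})$. If the divergence is infinite, Fatou's lemma suffices.

Otherwise let $r=dp/dq$. Use $ab\le a\log a+e^b$ with $a=r$ and $b=f_\lambda/(4\Lambda)$, and then eq. (10) with $\beta=1/2$. This gives
$$\frac1{4\Lambda}E_p[f_\lambda\mathbf 1_{f_\lambda>s}]\le E_q[|r\log r|\mathbf 1_{f_\lambda>s}]+36\Lambda e^{-s/(4\Lambda)}.$$
By eq. (10), $q(f_\lambda>s)\to0$ uniformly in $\lambda$ as $s\to\infty$, and so does the right side. Thus $(f_\lambda)_+$ is uniformly integrable under $p$, which proves convergence. ∎

**Remark 2.** If $dp/dq$ is bounded, the conclusion holds for every universal kernel. By Scheffé's lemma, $\log(1+e^{f_\lambda})$ converges in $L^1(q)$, and hence in $L^1(p)$.

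**Proof of Lemma 6.** Suppose $\Lambda(Y)\le C$ for all finite $r$-dense sets $Y$, and put $\rho=r/3$. We show that $\Lambda<\infty$.

By universality, each $b_0\in\mathcal X$ admits $g\in\mathcal H$ with $g>1$ near $b_0$ and $|g|\le1/(2C)$ at distance at least $\rho/2$ from $b_0$. By compactness, there is $R$ such that each $b\in\mathcal X$ admits $g_b$ with
$$\|g_b\|\le R,\qquad g_b(b)\ge1,\qquad|g_b(y)|\le1/(2C)\ \text{ when }|y-b|\ge\rho.$$

Let $A$ be any nonempty finite set. Keep adding points at distance at least $\rho$ from all earlier ones, until this is impossible. Call the set of added points $B$, and put $Y=A\cup B$. Then $|B|\le k$, where $k$ depends only on $\mathcal X$ and $\rho$. Every point is at distance less than $\rho$ from $Y$. If $B$ is empty, $\Lambda(A)\le C$.

Otherwise fix $b\in B$. By connectedness, some point is at distance exactly $\rho$ from $b$, and so is within $\rho$ of another node. Hence $Y'=Y\setminus\{b\}$ is $r$-dense. Put $h_b=K_b-P_{Y'}K_b$. For $g\in\mathcal H$,
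$$\langle g,h_b\rangle=g(b)-\sum_{y\in Y'}\ell_y^{Y'}(b)g(y).$$
Taking $g=g_b$ gives $\|h_b\|\ge1/(2R)$. Since $\ell_b^Y=h_b/\|h_b\|^2$,
$$|\langle g,\ell_b^Y\rangle|\le C'\max_Y|g|,\qquad C'=4R^2(1+C).\tag{16}$$

Let $u$ be an interpolant on $A$ of data bounded by one, and let $M=\max_B|u|$. Write $u=v+w$, with $v=\sum_{b\in B}u(b)\ell_b^Y$ and $w=\sum_{a\in A}u(a)\ell_a^Y$. The function $v$ vanishes on $A$, so $\langle u,v\rangle=0$. By eq. (16),
$$M^2/S_K\le\|v\|^2=-\langle w,v\rangle\le kC'M.$$
Thus $\|u\|_\infty\le C\max(1,M)\le C\max(1,S_KkC')$, and this bound does not depend on $A$. ∎

## C Smooth and Learned Kernels

We use the following standard facts about semialgebraic sets and maps [4].

- A set has finitely many connected components and has the same dimension as its closure. It is nowhere dense if it has empty interior.
- The image of an open set under a smooth map has dimension equal to the largest rank of the differential.
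- For a map on a set of dimension at most $k$, the points with infinite fibers form a set of dimension less than $k$.
- A function on a set $V$ is continuous outside a subset of dimension less than $\dim V$.

**Proof of Lemma 7.** Write $\vartheta=(\theta,w)$ and $f_\vartheta=\phi_\theta^Tw$. For finite $Z\subset\mathbb Q^n$, the map $\Phi_Z(\vartheta)=f_\vartheta|_Z$ is continuous and semialgebraic. The dimension of its image $V_Z$ is at most the number of parameters. Choose $Z_0$ for which this dimension takes its largest value $k$.

*Step 1: parameters of full rank.* Perturbing the biases layer by layer shows that, for $\theta$ in an open dense set, no preactivation vanishes on $Z_0$. The corresponding parameters have dense image in $V_{Z_0}$, so the differential has rank $k$ at one of them. Hence there is an open ball $O$ such that $\Phi_{Z_0}$ is polynomial on $\Theta=O\times\mathbb R^N$, with a $k\times k$ Jacobian minor that is not identically zero.

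For every $Z\supset Z_0$, the map $\Phi_Z$ thus sends each open ball in $\Theta$ onto a set of dimension $k$. So semialgebraic subsets of $V_Z$ of dimension less than $k$ have nowhere dense preimages in $\Theta$.

*Step 2: exceptional values.* For finite $Z$ with $Z_0\subset Z\subset\mathbb Q^n$, and for $x\in\mathbb Q^n$ and $y\in V_Z$, let
$$F_{Z,x}(y)=\{f_\vartheta(x):\Phi_Z(\vartheta)=y\},$$
where $\vartheta$ ranges over all parameters. Call $y$ *exceptional* for $(Z,x)$ if $F_{Z,x}(y)$ is infinite, or if $\inf F_{Z,x}$ or $\sup F_{Z,x}$ is discontinuous at $y$ as a map into $[-\infty,\infty]$. Since $\dim V_{Z\cup\{x\}}=\dim V_Z=k$, the exceptional values form a set of dimension less than $k$. There are only countably many pairs $(Z,x)$.

*Step 3: growth and signs.* For large $s$, the activation pattern at $se_1$ is constant, so $\phi_\theta(se_1)=u+sv$. Each of the finitely many patterns gives $u$ and $v$ as polynomials in $\theta$. The vector $v$ does not depend on the biases and is positive when all weights are positive. The last bias vector can give $u$ any value. So $v^Tw$ and $u_1v_2-u_2v_1$ are nonzero polynomials for every pattern.

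Off their zero sets, $f_\vartheta$ is unbounded and $\phi_\theta$ takes two linearly independent values. Since $w$ is free, the parameters for which $f_\vartheta$ takes both signs form a nonempty open subset of $\Theta$. By Baire's theorem, this subset contains a parameter that avoids these zero sets and all preimages of exceptional values. Let $g$ be its function.

*Step 4: uniqueness and stability.* The fiber $\Phi_{Z_0}^{-1}(g|_{Z_0})$ has finitely many components. For each rational $x$, the continuous map $\vartheta\mapsto f_\vartheta(x)$ takes finitely many values on this fiber, so it is constant on each component. Hence only finitely many functions in $\mathcal F$ agree with $g$ on $Z_0$.

Enlarge $Z_0$ to $Z$ by adding rational points that separate the other functions from $g$, and two more at which $g$ has opposite signs. Then $F_{Z,x}(g|_Z)=\{g(x)\}$ for every rational $x$. Both $\inf F_{Z,x}$ and $\sup F_{Z,x}$ are continuous at $g|_Z$, so convergence to $g$ on $Z$ forces convergence at $x$. ∎
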